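\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\probname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\gm}{\probname{Gerrymandering}}
\newcommand{\uwgm}{\probname{Unit Weight Gerrymandering}}
\newcommand{\scov}{\probname{Set Cover}}
\newcommand{\cscov}{\probname{Colorful Set Cover}}
\newcommand{\mcc}{\probname{Multicolored Clique}}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\word}[2]{\langle #1\rangle_i^{#2}}

\newcommand{\problembox}[3]{%
  \par\medskip\noindent
  \fbox{\begin{minipage}{0.97\linewidth}
    \probname{#1}\par\smallskip
    \textbf{Input:} #2\par
    \textbf{Problem:} #3
  \end{minipage}}\par\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
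\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Parameterized Complexity of Gerrymandering\\ on Paths and Subtree-Closed Classes of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The outcome of a district-based election depends on where the district boundaries lie.
The \gm{} problem of Ito et al.\ asks whether a graph of voters can be split into $k$ connected districts so that a preferred candidate wins more districts outright than any rival wins or ties.
Fraser, Lavallee, and Sullivan proved that \uwgm{} is W[2]-hard with respect to $k$ on trees of depth two, and with respect to $k+\ell$ on trees with $\ell$ leaves.
We prove that it is W[2]-complete with respect to $k$ already on paths.
Hence the known FPT algorithms for paths and for trees with a fixed number of leaves cannot dispense with their tie-breaking rule, unless FPT $=$ W[2].
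We then classify every class of trees that is closed under taking subtrees.
With weights given in unary, \gm{} is solvable in polynomial time if the class has bounded vertex cover number, W[1]-complete if it has unbounded vertex cover number but bounded vertex integrity, and W[2]-hard otherwise.
The last case needs only unit weights.
\end{abstract}

\section{Introduction}

When each district of an electorate chooses one representative, whoever draws the districts has considerable influence over the result.
Using that influence to help one party is called \emph{gerrymandering}.
It is natural to ask which structural features of an electorate make a favorable map hard to compute.

We work in the graph model introduced by Cohen-Zemach et al.~\cite{cohen2018}, using the formulation of Ito et al.~\cite{ito2021}.
Each vertex casts some number of votes for one candidate, and the graph must be divided into $k$ connected districts.
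The preferred candidate must be the sole leader of more districts than any rival leads, whether alone or in a tie.

Ito et al.\ showed that \gm{} is NP-complete on trees of diameter four, and that it can be solved in polynomial time on stars and, for fixed $k$, on all trees~\cite{ito2021}.
In 2021, Bentert et al.\ extended the algorithm for stars to trees of diameter three and proved NP-hardness on unit weight paths, using a large number of districts~\cite{bentert2023}.
Dippel et al.\ later studied planar graphs under the different objective of maximizing the number of districts won~\cite{dippel2024}.

The parameter $k$ was studied by Gupta et al., who gave an algorithm for paths that runs in time $2.619^k$ times a polynomial~\cite{gupta2021}.
This bound assumes a \emph{tie-breaking rule} that names a single winner in each district.
In the arXiv version of their paper, they remark that the algorithm can be modified to handle multiple winners.
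Fraser, Lavallee, and Sullivan~\cite{fraser2023} then proved that \uwgm{}, with ties counted as by Ito et al., is W[2]-hard with respect to $k$ on trees of depth two, and with respect to $k+\ell$ on subdivided stars with $\ell$ leaves.
Assuming a tie-breaking rule, they also extended the path algorithm to any fixed $\ell$.
To our knowledge, these are the strongest previous hardness results for trees with respect to $k$, and both require an unbounded number of leaves.

We show that two leaves suffice: \uwgm{} is W[2]-complete on paths with respect to $k$ (Theorem~\ref{thm:path}).
Our reduction relies on ties, so it is consistent with the running times proved in~\cite{fraser2023,gupta2021}.
It shows that no modification of those algorithms can solve the original problem in FPT time, unless FPT $=$ W[2].
The difficulty is not confined to close elections.
Under the Exponential Time Hypothesis (ETH), no FPT algorithm can distinguish paths on which the preferred candidate can come out ahead by an arbitrarily large constant factor from paths on which it cannot come out ahead at all (Theorem~\ref{thm:gap}).

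We also determine how far W[2]-hardness extends.
For each class of trees closed under taking subtrees, we show that \gm{} with unary weights is polynomial-time solvable, W[1]-complete, or W[2]-hard, and that the vertex cover number and vertex integrity of the class decide which case applies (Theorem~\ref{thm:main}).
In particular, unless W[1] $=$ W[2], \uwgm{} is W[2]-hard on such a class exactly when its vertex integrity is unbounded.
Trees of depth two and paths are both such classes, so this contains the two hardness theorems of~\cite{fraser2023}.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$.
Each vertex $v$ of the input graph casts $w(v)$ votes for a candidate $\chi(v)\in C$, where $w(v)$ is a positive integer.

\begin{definition}
A \textbf{district-partition} of a graph is a partition of its vertices into nonempty connected sets, called \textbf{districts}.
A candidate \textbf{leads} a set of vertices if no candidate receives more votes from that set, and \textbf{wins} it if it is the only leader.
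\end{definition}

Candidates other than the preferred candidate $p$ are \emph{rivals}.
A district-partition is \emph{satisfying} if each rival leads fewer districts than $p$ wins.

\problembox{Gerrymandering}
{A graph $G$, candidates $C$, functions $\chi$ and $w$ as above, a candidate $p\in C$, and a positive integer $k$.}
{Does $G$ have a satisfying district-partition with exactly $k$ districts?}

In \uwgm{}, all weights equal one.
The parameter is always $k$.
Restricting the problem to a class of trees means that $G$ is promised to belong to the class.
A class is \emph{subtree-closed} if it contains every connected subgraph of each of its members.
The \emph{vertex integrity} of $G$ is the minimum, over $X\subseteq V(G)$, of $|X|$ plus the number of vertices in a largest component of $G-X$.

\scov{} asks whether $t$ sets from a family $\F$ cover a universe $\Un$.
It is W[2]-hard with respect to $t$.
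Under ETH, it has no $f(t)N^{o(t)}$ time algorithm for computable $f$, where $N$ is the input size~\cite{cygan2015}.
Discarding trivial instances and taking $t$ copies of $\F$ transfers both statements to the following problem.

\problembox{Colorful Set Cover}
{A set $\Un$ and nonempty families $\F_1,\dots,\F_t$ of proper subsets of $\Un$.}
{Are there $S_1\in\F_1,\dots,S_t\in\F_t$ whose union is $\Un$?}

For upper bounds, we use two standard characterizations.

\begin{fact}[\cite{downey1998,flum2006}]\label{fact:w2}
Given a finite relational structure and a sentence $\exists x_1\cdots\exists x_k\forall y\,\psi$ with $\psi$ quantifier-free, deciding whether the sentence holds is in W[2] with respect to its length.
\end{fact}

\begin{fact}[\cite{chen2005}]\label{fact:w1}
Let $f$ and $g$ be computable.
A problem is in W[1] if it is decided by a nondeterministic random access machine whose running time, addresses, and stored numbers are at most $f(k)N^{O(1)}$, and which guesses numbers only during its last $g(k)$ steps.
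\end{fact}

\section{W[2]-Completeness in Paths}

In this section, we reduce \cscov{} to \uwgm{} on paths.
As in the subdivided stars of Fraser et al.~\cite{fraser2023}, elements become candidates and the position of a cut selects a set.
Their construction compares the selected sets inside one district that touches all of the cuts.
A district in a path touches at most two cuts, so we make the comparison in the final tally instead.
The candidates for an element will lead one district for each selected set that misses the element.

This requires large ties, and with unit weights a tie can be destroyed by moving a boundary one step.
We therefore build a subpath in which one of two ties survives, wherever and however often it is cut.
Each element gets $2^t$ candidates, so that one of them is on the surviving side in all $t$ subpaths.

We describe a unit weight path by the word listing the candidates its vertices vote for, and we write $\overline S=\Un\setminus S$.

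\begin{definition}\label{def:path}
Let $(\Un,\F_1,\dots,\F_t)$ be an instance of \cscov{}.
The rivals are the pairs $(e,\sigma)\in\Un\times\{0,1\}^t$.
For $i\in[t]$, $b\in\{0,1\}$, and $Y\subseteq\Un$, let $\word{Y}{b}$ be a word that lists once each rival $(e,\sigma)$ with $e\in Y$ and $\sigma_i=b$.
The \emph{round} of a set $S\in\F_i$ is
\[
R_i(S)=\word{S}{0}\;\word{\overline S}{1}\;\word{\overline S}{0}\;\word{S}{1}.
\]
It contains every rival exactly once.
Its \emph{midpoint} lies between the second and third factors.
If $\F_i=\{S^1,\dots,S^m\}$, the $i$th \emph{selection word} is
\[
W_i=\word{\Un}{1}\;R_i(S^1)\cdots R_i(S^m)\;\word{\Un}{0}.
\]
Let $G$ be the path $p\,W_1\,p\,W_2\cdots p\,W_t$, and set $k=3t$.
\end{definition}

Every rival occurs $|\F_i|+1$ times in $W_i$, so $G$ can be built in time $2^t$ times a polynomial.
The intended cuts are at midpoints.

\begin{lemma}\label{lem:complete}
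For any $S_1\in\F_1,\dots,S_t\in\F_t$, there is a district-partition of $G$ with $3t$ districts in which $p$ wins $t$ districts and each rival $(e,\sigma)$ leads exactly $|\{i: e\notin S_i\}|$ districts.
\end{lemma}

\begin{proof}
Make each vertex voting for $p$ a district, and cut each $W_i$ at the midpoint of $R_i(S_i)$.
If this is round $j$ out of $m$, then $(e,\sigma)$ receives the following votes in the two parts of $W_i$.
\[
\begin{array}{l|cc}
 & \text{left part} & \text{right part}\\ \hline
e\notin S_i,\ \sigma_i=1 & j+1 & m-j\\
e\in S_i & j & m-j+1\\
e\notin S_i,\ \sigma_i=0 & j-1 & m-j+2
\end{array}
\]
Since $S_i\neq\Un$, the first and last rows both occur.
Thus $(e,\sigma)$ leads one of the parts if $e\notin S_i$, and neither otherwise.
\end{proof}

To handle arbitrary cuts, we use the following property of words.

\begin{lemma}\label{lem:blocks}
Let $W$ be a concatenation of one or more blocks, each of which contains the candidate $c$ and repeats no candidate.
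Then $c$ leads a district in every district-partition of $W$.
\end{lemma}

\begin{proof}
Call a position \emph{late} if it is at or after the occurrence of $c$ in its block.
The last position of $W$ is late, so there is a first district $D$ that ends at a late position.
This district begins either at the start of $W$ or directly after a position that is not late.
In both cases, its first position is at or before the occurrence of $c$ in that block.
Hence $D$ contains the occurrence of $c$ from every block that it meets.
No candidate has more than one vote per block, so $c$ leads $D$.
\end{proof}

\begin{lemma}\label{lem:robust}
For every district-partition of $W_i$, there are $S\in\F_i$ and $b\in\{0,1\}$ such that every rival in $\word{\overline S}{b}$ leads a district.
\end{lemma}

\begin{proof}
Suppose first that some cut lies inside or at an end of a round $R_i(S)$.
If it is at or after the midpoint, the word to its left consists of $\word{\Un}{1}$, some complete rounds, and a prefix of $R_i(S)$.
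Each of these blocks contains every rival in $\word{\overline S}{1}$, and Lemma~\ref{lem:blocks} gives the claim with $b=1$.
If the cut is before the midpoint, the word to its right consists of a suffix of $R_i(S)$, some complete rounds, and $\word{\Un}{0}$.
Each of these blocks contains every rival in $\word{\overline S}{0}$, so the claim holds with $b=0$.

Otherwise, one district $D$ contains all of the rounds, and every other district lies within $\word{\Un}{1}$ or $\word{\Un}{0}$.
Each rival $c$ occurs exactly once outside the rounds.
If that occurrence is in $D$, then $c$ has $|\F_i|+1$ votes in $D$, which is the maximum possible.
If not, it is in a district with no repeated candidate, which $c$ leads.
Thus any $S$ and $b$ will do.
\end{proof}

\begin{lemma}\label{lem:sound}
If $G$ has a satisfying district-partition with any number of districts, then $(\Un,\F_1,\dots,\F_t)$ is a YES-instance.
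\end{lemma}

\begin{proof}
Let $\D$ be satisfying.
Intersecting its districts with $W_i$ gives a district-partition of $W_i$, for which Lemma~\ref{lem:robust} supplies $S_i\in\F_i$ and $b_i\in\{0,1\}$.
Suppose that an element $e$ lies in none of $S_1,\dots,S_t$, and let $c=(e,(b_1,\dots,b_t))$.
For each $i$, the rival $c$ leads some \emph{piece} $Q_i$, a nonempty intersection of $W_i$ with a district of $\D$.
We show that $c$ leads at least as many districts of $\D$ as $p$ wins.

First, $p$ wins only singletons.
A larger district with one vote for $p$ also has a vote for a rival.
A district with $u\geq2$ votes for $p$ contains $u-1$ complete selection words, and so gives each rival at least $2(u-1)\geq u$ votes.

Now fix a singleton won by $p$.
Consider the subpath strictly between it and the next such singleton, or the rest of the path if there is none.
This subpath has the form $W_i\,p\cdots p\,W_j$ with $j\geq i$, and it is a union of districts.
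It contains the $j-i+1$ pieces $Q_i,\dots,Q_j$ but only $j-i$ votes for $p$.
Hence one of its districts $D$ has, for some $u\geq0$, exactly $u$ votes for $p$ and at least $u+1$ of these pieces.
Since $D$ meets at most $u+1$ selection words, it consists precisely of those $u$ vertices and $u+1$ pieces.
As $c$ leads each piece, it has at least as many votes in $D$ as any rival.
It also has at least $u+1$ votes, which is more than $p$ has.
Thus $c$ leads $D$.

Different singletons give disjoint subpaths, so $\D$ is not satisfying.
This contradiction shows that $S_1,\dots,S_t$ cover $\Un$.
\end{proof}

\begin{theorem}\label{thm:path}
\uwgm{} on paths is W[2]-complete with respect to $k$.
Under ETH, it has no $f(k)n^{o(k)}$ time algorithm on $n$-vertex paths for any computable $f$.
For each fixed $\ell\geq2$, both \uwgm{} and \gm{} are W[2]-complete on trees with at most $\ell$ leaves.
\end{theorem}

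\begin{proof}
If $S_1,\dots,S_t$ cover $\Un$, Lemma~\ref{lem:complete} gives $k=3t$ districts, of which $p$ wins $t$ and each rival leads at most $t-1$.
Lemma~\ref{lem:sound} gives the converse.
Thus Definition~\ref{def:path} is a parameterized reduction with $k$ linear in $t$, which proves all of the lower bounds.

For membership, let $G$ be an $n$-vertex tree with at most $\ell$ leaves.
A subtree has at most $\ell$ leaves and is determined by them, so there are at most $n^\ell$ subtrees.
In polynomial time, build a structure whose elements are the vertices, rivals, and subtrees.
Unary relations identify these three sorts and the subtrees won by $p$.
Binary relations record which vertices belong to each subtree and which rivals lead it.
The instance is positive exactly when there are subtrees $x_1,\dots,x_k$ such that, for every $y$:
\begin{itemize}
\item if $y$ is a vertex, then it belongs to exactly one $x_i$;
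\item if $y$ is a rival, then it leads fewer of the $x_i$ than $p$ wins.
\end{itemize}
Both conditions are Boolean functions of $O(k)$ atomic formulas, so Fact~\ref{fact:w2} applies.
\end{proof}

Trying all sets of $k-1$ edges takes $n^{O(k)}$ time, so the ETH bound is tight up to a constant factor in the exponent.
Since Lemma~\ref{lem:complete} counts the districts led by each rival exactly, the construction also preserves gaps.
We combine it with a theorem of Guruswami et al.\ and a variant of Feige's partition systems~\cite{feige1998}.

\begin{fact}[\cite{guruswami2024}]\label{fact:pih}
Under ETH, there is $\gamma>0$ such that no algorithm that is FPT in the number of variables distinguishes satisfiable binary constraint satisfaction instances from those in which every assignment violates at least a $\gamma$ fraction of the constraints.
\end{fact}

\begin{theorem}\label{thm:gap}
Assume ETH and fix $0<\varepsilon<1$.
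No algorithm that is FPT in $t$ distinguishes the following two cases for a unit weight path:
\begin{enumerate}
\item in some district-partition with $3t$ districts, $p$ wins $t$ and every rival leads at most $\varepsilon t$;
\item no district-partition, with any number of districts, is satisfying.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance from Fact~\ref{fact:pih} with $\kappa$ variables and alphabet $\Sigma$.
If a $\theta$ fraction of the constraints concern a given pair of variables, replace them by $\lceil\theta\kappa^2\rceil$ copies of their conjunction.
This leaves at most $2\kappa^2$ constraints and a gap of at least $\gamma/2$.
Choose a constant $\nu$ with $(1-\gamma/2)^\nu\leq\varepsilon$, and pass to the conjunctions of all ordered $\nu$-tuples of constraints.
We now have $t$ constraints on at most $2\nu$ variables each, with $t$ bounded in terms of $\kappa$.
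Either all are simultaneously satisfiable, or every assignment satisfies at most $\varepsilon t$ of them.
We may assume that each is satisfiable on its own and, by repeating them equally often, that $\varepsilon t\geq1$.

Let $J=2\nu t$.
In FPT time, construct a family $\Phi$ of maps $\Sigma\to[J]$ such that every set of at most $J$ symbols is mapped injectively by some member~\cite{naor1995}.
Let $\Un$ consist of the pairs $(\phi,z)$, where $\phi\in\Phi$ and $z$ assigns to each $y\in[J]^\kappa$ a subset of $[t]$ of size at most $\varepsilon t$.
For each satisfying assignment $a$ to the variables of constraint $i$, put into $\F_i$ the set
\[
\{(\phi,z)\in\Un : \text{some } y\in[J]^\kappa \text{ extends } \phi\circ a \text{ and has } i\notin z(y)\}.
\]
This is a proper subset of $\Un$, because it omits the pairs in which $z$ is constantly $\{i\}$.
Apply Definition~\ref{def:path} to these families.
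The whole construction takes FPT time.

If $a^*$ satisfies all constraints, select the sets given by its restrictions.
An element $(\phi,z)$ lies in the $i$th selected set whenever $i\notin z(\phi\circ a^*)$.
It is therefore missed at most $\varepsilon t$ times, and Lemma~\ref{lem:complete} gives the first case.

Otherwise, consider any selection, given by assignments $a_1,\dots,a_t$.
Choose $\phi$ injective on the symbols they use, and let $z(y)=\{i: y\text{ extends }\phi\circ a_i\}$.
By injectivity, the assignments indexed by $z(y)$ agree on their common variables, so $|z(y)|\leq\varepsilon t$.
Then $(\phi,z)$ is an element of $\Un$ that lies in no selected set.
Lemma~\ref{lem:sound} gives the second case.
\end{proof}

\section{W[2]-Hardness in Trees of Bounded Depth}

Our classification needs W[2]-hardness for one more family of trees.
Let $B(h,N)$ be the tree formed from a root and $N$ paths of $h$ edges starting at the root, by attaching $N$ leaves to the far end of each path.
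Theorem~3.4 of~\cite{fraser2023} treats the subtrees of $B(1,N)$.
The argument in this section is theirs, with longer branches.

In a tree with root $r$, the \emph{root district} is the one containing $r$.
A \emph{guard branch} is a pendant path $r,x_i,y_i$ in which $x_i$ casts one vote for $p$ and the leaf $y_i$ votes for a fixed rival $q$.

\begin{observation}[cf.\ {\cite[Observation 3.3]{fraser2023}}]\label{obs:guard}
Suppose that $p$ receives votes only at $r$ and on guard branches.
Then every non-root district won by $p$ is a singleton $\{x_i\}$, and $p$ wins the root district of every satisfying district-partition.
\end{observation}

Indeed, $p$ does not win $\{x_i,y_i\}$, and each district $\{x_i\}$ forces a district $\{y_i\}$ won by $q$.

\begin{lemma}\label{lem:broom}
For each fixed $h\geq1$, \uwgm{} is W[2]-hard on the class of subtrees of the trees $B(h,N)$, $N\geq1$.
\end{lemma}

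\begin{proof}
Let $(\Un,\F,t)$ be an instance of \scov{} in which $t\leq|\F|$ and every element lies in some set.
By adding copies of singleton sets, we may assume that all elements lie in the same number $d\geq h+2$ of sets.
Take a root voting for $p$ with $d$ guard branches.
For each $S\in\F$, attach to the root a path of $h$ vertices voting for a new rival $b_S$.
To its far end, attach one leaf voting for $b_S$ and, for each $e\in S$, one leaf voting for a rival $a_e$.
All weights are one, and $k=t+3$.

Given a cover by exactly $t$ sets, make each of their branches a district, along with $\{x_1\}$ and $\{y_1\}$.
The branch of $S$ is won by $b_S$.
In the remaining district, $p$ has $d$ votes and each rival has at most $d-1$.
So $p$ wins two districts, and each rival leads at most one.

Conversely, $p$ wins the root district of a satisfying district-partition.
Since $k>1$, it must win a second district, so some guard branch accounts for two districts.
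Thus $p$ has at most $d$ votes in the root district, and each $a_e$ must have a vote outside it.
These votes lie in the $t$ remaining districts, each of which is confined to one branch.
The corresponding sets cover $\Un$.
\end{proof}

\section{W[1]-Hardness in Subdivided Stars of Depth Two}

In this section, we show that branches with at most two vertices suffice for W[1]-hardness when weights are given in unary.
We reduce from the W[1]-hard problem \mcc{}~\cite{cygan2015}.
Its input is a graph on $[n]$ with color classes $V_1,\dots,V_\kappa$, and it asks for a clique with one vertex in each class.
We assume that $\kappa\geq3$ and that every two classes are joined by an edge.

We first express a clique as a circulation.
Encoding vertices by integers that have no nontrivial averages is a standard device; see, e.g.,~\cite{abboud2014}.
Put $a(v)=v+\kappa n v^2$.
Let $H$ be a digraph whose nodes are $0$, the colors $i\in[\kappa]$, and the pairs $\{i,j\}$ of distinct colors.
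Its arcs carry the following lists of values:
\[
\begin{array}{ll}
0\to i: & \{(\kappa-1)a(v): v\in V_i\},\\
i\to\{i,j\}: & \{a(v): v\in V_i\},\\
\{i,j\}\to0: & \{a(u)+a(v): uv\text{ is an edge},\ u\in V_i,\ v\in V_j\}.
\end{array}
\]
A \emph{circulation} chooses one value from each list so that inflow equals outflow at every node.

\begin{lemma}\label{lem:circ}
$H$ has a circulation if and only if there is a multicolored clique.
\end{lemma}

\begin{proof}
The vertices and edges of a multicolored clique give a circulation directly.
For the converse, note that a sum of at most $\kappa-1$ values $a(v)$ determines both $\sum v$ and $\sum v^2$, because $\sum v<\kappa n$.
Let $v_i$ and $v_{ij}$ be the vertices chosen on $0\to i$ and $i\to\{i,j\}$.
Conservation at $i$ gives $\sum_{j\neq i} v_{ij}=(\kappa-1)v_i$ and $\sum_{j\neq i} v_{ij}^2=(\kappa-1)v_i^2$.
Hence $\sum_{j\neq i}(v_{ij}-v_i)^2=0$, and $v_{ij}=v_i$.
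Conservation at $\{i,j\}$ now gives an edge $uv$ with $u+v=v_i+v_j$ and $u^2+v^2=v_i^2+v_j^2$.
Therefore $\{u,v\}=\{v_i,v_j\}$.
\end{proof}

Each list value becomes a branch of constant total weight.
Opposite exponential offsets on its two vertices identify the arc, as in the reduction from \probname{Partition} by Bentert et al.~\cite{bentert2023}.

\begin{definition}\label{def:spider}
Number the arcs of $H$ by $g\in[t]$, where $t=\kappa+3\binom{\kappa}{2}$.
Write $g\ni\alpha$ if the node $\alpha$ is an end of $g$, and let $\delta(\alpha,g)$ be $1$ at the head and $-1$ at the tail.
Let $\Omega$ be one more than $t$ times the largest list value, and put
\[
\Lambda=\Omega(t+1)^{t+1},\qquad
\lambda(\alpha,g)=\Lambda+\delta(\alpha,g)\,\Omega(t+1)^g,\qquad
\beta_\alpha=\sum_{g\ni\alpha}\lambda(\alpha,g).
\]
The candidates are $p$, $q$, and the nodes of $H$.
For each arc $g$ and each value $z$ in its list, attach to a root $r$ a \emph{selection branch} $(g,z)$ with two vertices.
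For each end $\alpha$ of $g$, one of these vertices casts $\lambda(\alpha,g)+\delta(\alpha,g)z$ votes for $\alpha$.

The root casts $P$ votes for $p$, where $P$ is one more than the total weight of the selection branches.
For each node $\alpha$, attach unit weight leaves voting for $\alpha$ to $r$ until $\alpha$ has $P-1+\beta_\alpha$ votes in total.
Finally, add $t$ guard branches with $w(y_i)=P+t$, and set $k=3t+1$.
\end{definition}

All weights are positive, since $\Omega(t+1)^g+z<2\Omega(t+1)^t\leq\Lambda$.
Each selection branch has weight $2\Lambda$, and $\sum_\alpha\beta_\alpha=2t\Lambda$.
The total weight is at most $f(\kappa)n^{O(1)}$ for a computable $f$, so the instance can be written in unary in FPT time.

\begin{theorem}\label{thm:spider}
\gm{} with unary weights is W[1]-hard with respect to $k$ on subdivided stars of depth two.
\end{theorem}

\begin{proof}
Given a circulation, make each of the $t$ corresponding selection branches a district, and split each guard branch into the singletons $\{x_i\}$ and $\{y_i\}$.
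By conservation, exactly $\beta_\alpha$ votes for $\alpha$ lie outside the root district.
So $p$ wins the root district by $P$ votes to $P-1$.
In total, $p$ wins $t+1$ districts and each rival leads at most $t$.

Conversely, take a satisfying district-partition.
By Observation~\ref{obs:guard}, $p$ wins the root district.
It has only $P+t$ votes overall, so this district contains no $y_i$.
Then $q$ wins $t$ districts, which forces every $\{x_i\}$ to be a district.
Thus $p$ has exactly $P$ votes in the root district.
The $t$ districts not yet accounted for must contain at least $\beta_\alpha$ votes for each $\alpha$, and hence at least $2t\Lambda$ votes in total.
They are therefore complete selection branches, and they contain exactly $\beta_\alpha$ votes for each $\alpha$.

Let $n_g$ be the number of these chosen branches that belong to arc $g$.
For each node $\alpha$,
\[
\sum_{g\ni\alpha}(n_g-1)\lambda(\alpha,g)\;+\sum_{\substack{(g,z)\text{ chosen}\\ g\ni\alpha}}\delta(\alpha,g)\,z=0.
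\]
The first sum is a multiple of $\Omega$, and the second has absolute value less than $\Omega$, so both vanish.
Suppose that $g$ is the smallest arc with $n_g\neq1$, and let $\alpha$ be an end of $g$.
Modulo $\Omega(t+1)^{g+1}$, the first sum equals $\pm(n_g-1)\Omega(t+1)^g$.
This is nonzero because $1\leq|n_g-1|\leq t$, a contradiction.
Hence one value is chosen from each list.
These values form a circulation because the second sums vanish, and Lemma~\ref{lem:circ} completes the proof.
\end{proof}

\section{Algorithms in Trees with Small Vertex Integrity}

We now turn to upper bounds.
An \emph{$s$-core} of a tree $G$ is a subtree $K$ with at most $s$ vertices such that every component of $G-K$ has at most $s$ vertices.
Each such component is attached to $K$ by exactly one edge.
For fixed $s$, all $s$-cores can be listed in polynomial time.

\begin{lemma}\label{lem:core}
Let $v\geq1$ and $s=v^2(v+2)$.
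A tree with vertex integrity at most $v$ has an $s$-core.
A tree with vertex cover number at most $v$ has an $s$-core outside of which all vertices are leaves.
\end{lemma}

\begin{proof}
In both cases, there is a nonempty set $X$ of at most $v$ vertices whose removal leaves components with at most $v$ vertices.
In the second case, we can take these components to be singletons.
Every path in the tree has at most $v+(v+1)v$ vertices.
Let $K$ be the union of the paths from one vertex of $X$ to all vertices of $X$.
Then $|K|\leq s$, and each component outside $K$ lies within a component outside $X$.
\end{proof}

With a small core, few vertices can be cut away from it, and so few candidates can lose votes.
We show that a bounded set of representatives can stand in for all of the other candidates.

\begin{theorem}\label{thm:w1}
On every class of trees with bounded vertex integrity, \gm{} with unary weights is in W[1] with respect to $k$.
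\end{theorem}

\begin{proof}
Find an $s$-core $K$, where $s$ is a constant, and let $\Delta=ks$.
For each $Z\subseteq V(K)$ and $c\in C$, compute the number $A(Z,c)$ of votes for $c$ in $Z$ and the components attached to $Z$.
Define
\[
\rho_Z(c)=\min\bigl\{\Delta+1,\ |\{c'\in C: A(Z,c')>A(Z,c)\}|\bigr\}.
\]
If $\rho_Z(c)=\rho_Z(c')\leq\Delta$, then $A(Z,c)=A(Z,c')$.
The \emph{type} of $c$ is the tuple of all values $\rho_Z(c)$, and there are at most $(\Delta+2)^{2^s}$ types.
Mark $p$, and mark $\Delta+1$ rivals of each type, or all of them if there are fewer.

Consider a district-partition with $k$ districts.
Call a vertex \emph{detached} if its district avoids $K$, and call a candidate \emph{touched} if a detached vertex votes for it.
At most $\Delta$ vertices are detached, so at most $\Delta$ candidates are touched.
If a district meets $K$ in $Z\neq\emptyset$, it consists of $Z$ and the components attached to $Z$, minus their detached vertices.
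There, every candidate $c$ has at most $A(Z,c)$ votes, with equality if $c$ is untouched.

Let $C'$ be the set of marked or touched candidates, and let $c\notin C'$.
Some untouched marked rival $c'$ has the same type as $c$.
We claim that $c'$ leads every district $D$ that $c$ leads.
Since $c$ is untouched, $D$ meets $K$ in a nonempty set $Z$.
We have $\rho_Z(c)\leq\Delta$, as otherwise an untouched candidate would beat $c$ in $D$.
Thus $A(Z,c)=A(Z,c')$, which proves the claim.
Consequently, ignoring the candidates outside $C'$ changes neither the top score in any district, nor the districts won by $p$, nor the largest number of districts led by a rival.

The algorithm first computes, in polynomial time, the table $A$, the marked candidates, and a table giving for each edge outside $K$ the component it meets.
It then guesses $k-1$ distinct edges to cut.
By inspecting $K$ and at most $k-1$ components, it finds the partition of $K$, the detached vertices, and $C'$.
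It computes the votes for each member of $C'$ in each district and tests whether the partition is satisfying.
From the first guess onward, the number of table lookups and arithmetic operations is bounded in terms of $k$.
All vote totals are polynomially bounded because the weights are unary, so Fact~\ref{fact:w1} applies.
\end{proof}

When only leaves lie outside the core, no guessing is needed.
The next proof extends the exchange argument used for stars in~\cite{ito2021} and for diameter three in~\cite{bentert2023}.

\begin{theorem}\label{thm:poly}
On every class of trees with bounded vertex cover number, \gm{} is solvable in polynomial time, even with binary weights.
\end{theorem}

\begin{proof}
Find an $s$-core $K$ with only leaves outside it.
A district-partition divides $K$ into connected sets $Z_1,\dots,Z_j$, with $j\leq s$, that lie in districts $D_1,\dots,D_j$.
The other $k-j$ districts are single detached leaves.
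Enumerate the polynomially many possibilities for the following data:
\begin{itemize}
\item the sets $Z_1,\dots,Z_j$ and the number $k^*$ of districts won by $p$;
\item a leader $c_i$ of each $D_i$, where we take $c_i=p$ only if $p$ wins $D_i$;
\item for each $i$, the number of leaves voting for $c_i$ that are detached from $Z_i$.
\end{itemize}
Keeping the number of detached leaves of each candidate at each $Z_i$ fixed, we may detach the lightest leaves for $c_i$ and the heaviest leaves for every other candidate.
This keeps $c_i$ a leader of $D_i$ and creates no new leaders, so a satisfying partition remains satisfying.
Under this convention, the enumerated data determine the number $M_i$ of votes for $c_i$ in $D_i$.

For a candidate $c$, let $\xi=(\xi_1,\dots,\xi_j)$ list how many of its leaves are detached from each $Z_i$.
There are polynomially many such vectors, and each determines the votes $\mu_i$ for $c$ in $D_i$.
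Call $\xi$ \emph{admissible} for $c$ if it agrees with the enumerated data and:
\begin{itemize}
\item $\mu_i\leq M_i$ for all $i$, with strict inequality when $c\neq p$ and $c_i=p$;
\item $\sum_i\xi_i+|\{i:\mu_i=M_i\}|<k^*$, if $c$ is a rival;
\item $\sum_i\xi_i+|\{i:c_i=p\}|\geq k^*$, if $c=p$.
\end{itemize}
The instance is positive exactly when, for some enumerated data, we can choose one admissible vector per candidate so that all entries sum to $k-j$.
Dynamic programming over the candidates, storing the attainable sums, decides this in polynomial time.
\end{proof}

\section{Classification of Subtree-Closed Classes}

It remains to show that every class not covered by an upper bound contains the trees used in a corresponding reduction.

\begin{lemma}\label{lem:structure}
Let $\T$ be a subtree-closed class of trees.
\begin{enumerate}
\item If $\T$ has bounded vertex integrity and unbounded vertex cover number, then it contains all subdivided stars of depth two.
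\item If $\T$ has unbounded vertex integrity, then it contains all paths, or there is $h\geq1$ such that it contains $B(h,N)$ for all $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, fix $s$ so that every tree in $\T$ has an $s$-core, and let $N\geq1$.
If fewer than $sN$ components outside the core contain an edge, then these components and the core form a vertex cover of size at most $s+s^2N$.
Hence some tree in $\T$ has at least $sN$ such components, and $N$ of them are attached to the same vertex.
This gives a subdivided star with $N$ branches of two vertices each.

For the second part, suppose that $\T$ omits the path on $L$ vertices, so that no member contains such a path.
Let $N\geq2$.
Deleting the vertices of degree greater than $N$ from a member of $\T$ leaves components with at most $N^L$ vertices.
Since the vertex integrity is unbounded, some member has at least $LN^L$ vertices of degree greater than $N$.
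Root this tree anywhere.
All depths are less than $L$, so we can select $N^L$ of these vertices at a common depth $d$.

In the union of their paths to the root, some vertex $r$ has at least $N$ children, since otherwise at most $(N-1)^d<N^L$ of its vertices would have depth $d$.
Follow $N$ of these children down to selected vertices.
Each selected vertex has at least $N$ children in the tree, so we obtain a copy of $B(h,N)$ rooted at $r$, with $1\leq h<L$.
One value of $h$ occurs for infinitely many $N$, and by closure under subtrees it works for all $N$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\T$ be a subtree-closed class of trees.
With respect to $k$, \gm{} on $\T$ with unary weights is:
\begin{enumerate}
\item solvable in polynomial time if $\T$ has bounded vertex cover number;
\item W[1]-complete if $\T$ has unbounded vertex cover number and bounded vertex integrity;
\item W[2]-hard, even with unit weights, if $\T$ has unbounded vertex integrity.
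\end{enumerate}
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{thm:poly}.
The second follows from Theorems~\ref{thm:spider} and~\ref{thm:w1} and the first part of Lemma~\ref{lem:structure}.
The third follows from Theorem~\ref{thm:path}, Lemma~\ref{lem:broom}, and the second part of Lemma~\ref{lem:structure}.
\end{proof}

Since unit weights are a special case of unary weights, we obtain the following.

\begin{corollary}
Unless W[1] $=$ W[2], \uwgm{} is W[2]-hard with respect to $k$ on a subtree-closed class of trees if and only if the class has unbounded vertex integrity.
\end{corollary}

\section{Conclusion}

With ties counted as in the definition of Ito et al., the W[2]-hardness found by Fraser et al.\ does not depend on branching: \uwgm{} is already W[2]-complete on paths.
Together with the algorithm of Gupta et al., this shows that on paths the treatment of ties alone makes the difference between FPT and W[2]-completeness.
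For subtree-closed classes with unary weights, vertex cover number marks the boundary of tractability and vertex integrity marks the boundary of W[2]-hardness, provided that FPT, W[1], and W[2] are distinct.

Two questions remain open.
We proved membership in W[2] for a fixed number of leaves, but we do not know whether it holds on all trees.
Also, our W[1]-hardness proof uses weights, and it remains to determine which classes in the second case of Theorem~\ref{thm:main} become FPT when all weights equal one.

\end{document}
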